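# A lower bound of Ω(2.0006ⁿ) for parametric linear programs with n constraints and 2n variables

Claude

*Autonomous unpublished manuscript*

We construct, for every $n$, a parametric right-hand side linear program with $n$ constraints and $2n$ variables whose optimum value function has at least $5^{\lfloor n/5120\rfloor}2^n$ different slopes. Murty's bound of $2^n$ for problems of this size therefore falls short of the worst case by an exponential factor.

*Key words:* Parametric Linear Program, Worst Case Behavior, Exponential Growth, Shadows of Polytopes, Extension Complexity.

## 1. Introduction

Let $A$ be a matrix of order $m\times p$ and rank $m$, and for real $\lambda$ put

$$f(\lambda)=\min\{cx:\ Ax=b+\lambda b^*,\ x\ge 0\}.\tag{1}$$

Where it is finite, $f$ is convex and piecewise linear. Write $\phi(A,b,b^*,c)$ for the number of its different slopes. A complete solution of (1) lists a piece for each slope, so $\phi$ bounds from below the work of any method that produces one.

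Murty [9] gave problems with $m=n$, $p=2n$ and $\phi=2^n$. Exponential growth also appears in Zadeh's earlier network problems [11]. In the dual setting, Goldfarb [7] found an $n$-polytope with $2n$ facets having a planar projection, or *shadow*, with $2^n$ vertices. Gärtner, Helbling, Ota and Takahashi [6] did the same with two variables per inequality. Amenta and Ziegler [1] placed such examples within their theory of deformed products, and Black and Xue [4] recently used them to build polytopes on which all coherent monotone paths are long. The same growth rate occurs for the regular $N$-gon, which is a projection of a polytope with $2\log_2N+O(1)$ facets [3, 5]. For regular polygons this is conjectured to be optimal [10].

In these cube and polygon constructions, each doubling costs two inequalities. As far as we know, no published problem of order $n\times2n$ has more than a constant multiple of $2^n$ slopes. McMullen's upper bound theorem [8], applied to the dual feasible set, gives only $\phi=O(2.6^n)$.

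The question is whether 2 is the true base. We show that it is not: the $n$th problem in our class has order $n\times 2n$ and

$$\phi\ \ge\ 5^{\lfloor n/5120\rfloor}\,2^n\ >\ \tfrac15\,(2.0006)^n .$$

Its constraints have bounded integer coefficients, and its costs have $O(n)$ binary digits each.

Here is the idea. Ten pairs of variables can fold the parameter line 1024 times. We modify them so that they fold it only 1022 times, but acquire eight nonnegative directions of motion that affect neither their input nor their output. We call the result a *switch*. The eight directions can serve as the variables of a second problem, which folds the line 15 times. This requires four more constraints and no more variables, and the switch does no folding of its own while it is used in this way. The gain comes from sharing: the same four constraints can serve $K$ switches, one after another. We get $15K\cdot1022^{K-1}$ folds, which is more than $1024^K$ when $K=256$.

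The series connection used below is the folding idea of [1, 3, 7, 9], written in terms of basic vectors. Lemmas 3 and 4 are forms of duality and of projective transformation. The switch and the sharing of constraints are the new parts.

## 2. The class of problems

All data are rational. A *basic vector* $B$ for (1) is a set of $m$ variables with linearly independent columns, and $x^B(\lambda)$ is its basic solution. We call $B$ *strictly optimal at $\lambda$* if all basic variables are positive in $x^B(\lambda)$ and all nonbasic variables have positive relative cost coefficients.

A *module* is a problem (1) together with an affine function $g(x)=ax+a_0$, its *output*. A basic vector $B$ of a module is *crossing* if $g(x^B(\lambda))$ is not constant in $\lambda$, and $B$ is strictly optimal at the zero $\lambda_B$ of this function.

The simplest module, $M_0$, minimizes $w+z$ subject to $w-z=\lambda$ and $w,z\ge0$, with output $w+z-1$. Both of its basic vectors are crossing.

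**Series connection.** Take modules with data $A_i,b_i,b_i^*,c_i$, outputs $g_i$ and variable vectors $x_i$, for $i=1$ to $k$. For $H,\rho>0$, their series connection is

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_i\rho^{\,i}c_ix_i,\\ \text{subject to}\quad&A_ix_i=b_i+\lambda_ib_i^*,\quad x_i\ge0\qquad(1\le i\le k),\end{aligned}\tag{2}$$

with output $g_k(x_k)$. Here $\lambda_1=\lambda$, and $\lambda_{i+1}$ stands for $Hg_i(x_i)$. The numbers of constraints add, as do the numbers of variables.

**The switch.** Let $r\ge2$ and $\Lambda=4r+2$. The switch $S_r$ has nonnegative variables $w_k,z_k$ for $k=0$ to $r+1$. Put $u_0=w_0+z_0$, and $u_k=w_k+\Lambda z_k$ for $1\le k\le r$. The constraints are

$$\begin{aligned}w_0-z_0&=\lambda,\\ w_k-z_k&=u_{k-1}-1\qquad(1\le k\le r),\\ w_{r+1}-z_{r+1}&=u_r-1-3w_0 .\end{aligned}\tag{3}$$

We denote their matrix by $A_S$. For small $\delta,\alpha>0$, the objective and the output are

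$$hx=\sum_{k=0}^{r+1}\delta^k(w_k+z_k),\qquad g(x)=w_{r+1}+z_{r+1}-\alpha+\alpha^2(w_0-z_0).$$

We also write $Zx=(z_1,\dots,z_r)^T$ and $ex=w_{r+1}+z_{r+1}$. As in [9], a *complementary* vector contains exactly one variable of each pair $(w_k,z_k)$.

**The block.** Let $r\ge4$ be even. Lemmas 4 and 5 will supply a positive row vector $d$, and a module $G$ of order $(r/2)\times r$ of the form

$$\text{minimize }\gamma\zeta\quad\text{subject to}\quad Q\zeta=0,\quad d\zeta=1,\quad \ell\zeta=\sigma,\quad\zeta\ge0.\tag{4}$$

Its parameter is $\sigma$, and its output is a linear function $o\zeta$.

Take $K$ copies $x_1,\dots,x_K$ of the variable vector of $S_r$. For $H,\eta,\varepsilon>0$, put

$$X_t=\varepsilon^tx_t,\qquad \zeta=\sum_{t=1}^KZX_t .$$

The block $F_{r,K}$ minimizes

$$\theta=\sum_{t=1}^K\big(t^2hX_t+2\eta t\,\ell ZX_t+\eta\, eX_t\big)+\eta^2\gamma\zeta\tag{5}$$

over nonnegative variables, subject to two groups of constraints. The *shared constraints* are

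$$Q\zeta=0,\qquad\sum_t hX_t=1,\qquad\sum_t t\,hX_t+\eta\,\ell\zeta=\lambda .\tag{6}$$

The *local constraints* require $x_t$ to satisfy (3) with $\lambda$ replaced by $\lambda_t$, where

$$\lambda_1=H\,o\zeta,\qquad\lambda_{t+1}=Hg(x_t).\tag{7}$$

The output of the block is $g(x_K)$, and its order is $\big(K(r+2)+r/2\big)\times K(2r+4)$. The middle equation of (6) plays the role of the convexity row in Balas's description of a union of polyhedra [2]. Unlike that description, the block has a single set of rows $Q\zeta=0$ for all the copies.

**The $n$th problem.** Let $F=F_{8,256}$, which has order $2564\times5120$. Let $F'$ be its dual module in the sense of Lemma 3, which has order $2556\times5120$. With $q=\lfloor n/5120\rfloor$, the $n$th problem in our class is the series connection of $q$ copies of $F$, $q$ copies of $F'$, and $n-5120q$ copies of $M_0$. It has $n$ constraints and $2n$ variables. The constants are fixed in the next section, separately for each construction.

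## 3. The crossing basic vectors

**Lemma 1.** *Suppose (1) has $N$ basic vectors, each strictly optimal at some value of $\lambda$. Then $f$ has different slopes at these values, so $\phi\ge N$. If $N\ge3$, then $b$ and $b^*$ are linearly independent.*

**Proof.** Let $B$ be strictly optimal at $\lambda'$, with dual solution $\pi$. The affine function $\pi(b+\lambda b^*)$ is at most $f$ everywhere, and equals $f$ near $\lambda'$. Suppose $B'$ is strictly optimal at $\lambda''$ and gives the same slope. Then the two affine functions coincide, so $\pi$ is dual optimal at $\lambda''$. By complementary slackness, $c-\pi A$ vanishes on $B'$. It vanishes only on $B$, so $B'=B$.

If $b$ and $b^*$ are dependent, all right-hand sides are multiples of one vector. Strict optimality then depends only on the sign of the multiple, and $N\le2$. ∎

We will use the following observation twice. Given finitely many modules, take any $R$ with $R\ge|\lambda_B|+1$ for all their crossing basic vectors $B$. Then every sufficiently large $H$ has this property:

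> (∗) For each crossing $B$ and each $y\in[-R,R]$, the solution $\lambda$ of $Hg(x^B(\lambda))=y$ lies in $[-R,R]$, and $B$ is strictly optimal there.

Indeed, the solution tends to $\lambda_B$ as $H\to\infty$, uniformly in $y$.

**Lemma 2.** *For any finite family of modules there are $H$ and $\rho$ with the following property. In every series connection (2) of members of the family, of any length and with repetitions allowed, $(B_1,\dots,B_k)$ is crossing whenever each $B_i$ is crossing for its own module.*

**Proof.** Choose $R$ and $H$ to satisfy (∗). The columns of $(B_1,\dots,B_k)$ form a block triangular nonsingular matrix. In the basic solution, each $\lambda_{i+1}$ is a nonconstant affine function of $\lambda_i$, so the output is not constant. At its zero we have $\lambda_{k+1}=0$. Applying (∗) for $i=k,k-1,\dots,1$ shows that all basic variables are positive there.

Now hold $\lambda$ fixed and raise one nonbasic variable of module $i$ by one unit. The earlier modules do not change, and $c_ix_i$ increases by at least some $c_0>0$. For $s\ge1$, the quantity $\lambda_{i+s}$ changes by at most $C^s$, and $c_{i+s}x_{i+s}$ changes by at most $C^{s+1}$. Here $c_0$ and $C$ depend only on the family and on $H$. The relative cost coefficient is therefore at least

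$$\rho^{\,i}\Big(c_0-\sum_{s\ge1}\rho^sC^{s+1}\Big).$$

This is positive for all small $\rho$, independently of $i$ and $k$. ∎

**Lemma 3.** *If a module of order $m\times p$ has $N\ge2$ crossing basic vectors, then there is a module of order $(p-m)\times p$, its dual module, with at least $N$ crossing basic vectors.*

**Proof.** Let the output be $ax+a_0$. If $a$ were in the row space of $A$, the function $g(x^B(\lambda))$ would be the same for every $B$. All the $\lambda_B$ would then be equal, contrary to Lemma 1. So the map

$$(\pi,\nu)\mapsto s=c-\pi A-\nu a$$

is injective. Its image is described by $p-m-1$ equations in $s$, and on the image $\pi$ and $\nu$ are affine functions of $s$.

The dual module has variables $s\ge0$ and parameter $\mu$. Its constraints are these $p-m-1$ equations together with $\pi b^*=\mu$. Its objective is $\nu a_0-\pi b$, up to an additive constant, and its output is $\nu$.

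Let $B$ be crossing for the given module. Setting $s_j=0$ for $j\in B$ gives $\pi=(c_B-\nu a_B)A_B^{-1}$, and hence

$$\mu=c_BA_B^{-1}b^*-\nu\,a_BA_B^{-1}b^* .$$

The number $a_BA_B^{-1}b^*$ is the slope of $g(x^B(\lambda))$, so it is nonzero. There is thus exactly one solution for each $\mu$. This shows that the complement of $B$ is a basic vector with nonconstant output. At $\nu=0$, its basic variables are the relative cost coefficients of $B$, which are positive.

Finally, put $x=x^B(\lambda_B)$. Since $ax=-a_0$, every solution of the dual constraints satisfies

$$\nu a_0-\pi b=sx-cx+\lambda_B\mu .$$

So the relative cost coefficient of $s_j$, for $j\in B$, is $x_j>0$. The complement of $B$ is crossing. ∎

**Lemma 4.** *Let $r\ge4$ be even, and let $d$ be a positive rational row vector of length $r$. There is a module $G$ of the form (4), of order $(r/2)\times r$, with at least $2^{r/2}-1$ crossing basic vectors.*

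**Proof.** Connect $r/2$ copies of $M_0$ in series, and call the data $A,b,b^*,c,a,a_0$. By Lemma 2, all $N=2^{r/2}$ complementary vectors $B_0,\dots,B_{N-1}$ are crossing. No variable belongs to all of them. Let $\pi_i$ be the dual solution of $B_i$, and put $\bar c_i=c-\pi_iA$. Put $\lambda_0=\lambda_{B_0}$ and $x^0=x^{B_0}(\lambda_0)$.

By Lemma 1, $b$ and $b^*$ are independent. So the subspace $V=\{x:Ax\in\operatorname{span}(b,b^*)\}$ is the kernel of a matrix $Q$ with $r/2-2$ rows. Choose row vectors $\gamma$ and $\ell$ such that

$$Ax=(\gamma x)(b+\lambda_0b^*)+(\ell x)\,b^*\qquad(x\in V).$$

We have $\bar c_0x^0=0$, and $\bar c_ix^0>0$ for $i\ne0$. Choose $v>0$ smaller than all these positive numbers, and put $\kappa_i=\bar c_ix^0-v$. Then $\kappa_0<0$, and $\kappa_i>0$ for $i\ne0$. Choose positive weights $\omega_i$ with $\sum\omega_i=1$ and $\sum\omega_i\kappa_i=0$. The vector $d'=\sum\omega_i\bar c_i$ is positive in every coordinate.

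Since $\pi_i(b+\lambda_0b^*)=cx^0-v-\kappa_i$, we have on $V$

$$\bar c_ix=cx-(cx^0-v)\gamma x+\kappa_i\gamma x-(\pi_ib^*)\,\ell x .$$

Subtracting the $\omega$-average of these identities gives, for certain constants $\beta_i$,

$$\bar c_ix=d'x+\kappa_i\gamma x+\beta_i\,\ell x\qquad(x\in V).\tag{8}$$

Consider (4) with $d'$ in place of $d$, and with $o=a+a_0\gamma$. Fix $i\ne0$. The vectors of $V$ supported on $B_i$ form a plane, on which $(\gamma x,\ell x)$ are coordinates. On this plane $\bar c_ix=0$, so (8) shows that $(d'x,\ell x)$ are also coordinates. Hence $B_i$ is a basic vector for (4). By (8), its vector of relative costs is $\bar c_i/\kappa_i$, which is positive off $B_i$.

A positive multiple of $x^{B_i}(\lambda_{B_i})$ satisfies $d'x=1$. It is positive on $B_i$ and has $ox=0$. Moreover, $o$ is not identically zero on the plane, because $o\,x^{B_i}(\lambda)=g(x^{B_i}(\lambda))$. A nonzero linear function cannot vanish on the whole line $d'x=1$, so the output is not constant. Thus $B_i$ is crossing.

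Rescaling the variables by positive factors turns $d'$ into $d$. ∎

**Lemma 5.** *Let $\delta$ and $\alpha$ be sufficiently small.*

(i) *The switch $S_r$ has at least $2^{r+2}-2$ complementary basic vectors that are crossing.*

(ii) *The set $J=\{w_0,z_0,w_1,\dots,w_r\}$ is a basic vector. When its variables are expressed in terms of $\lambda$ and the nonbasic variables, each of $z_1,\dots,z_r$ has a positive coefficient in every one of them.*

(iii) *There is a positive row vector $d$ such that, on the solutions of $A_SX=0$, the quantity $hX-dZX$ is a linear function of $w_{r+1}$ and $z_{r+1}$ alone.*

**Proof.** (i) Every complementary vector is basic, since its matrix is triangular with diagonal entries $\pm1$. Raising the nonbasic variable of pair $k$ by one raises its partner by one and leaves the earlier pairs unchanged. Its relative cost coefficient is therefore $2\delta^k+O(\delta^{k+1})$, which is positive.

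Choose a basic variable from each of the pairs $0,\dots,r$. Let $v(\lambda)=u_r-1-3w_0$ in the resulting solution of the first $r+1$ equations. For $1\le k\le r$ we have

$$u_{k-1}=1+u_k\ \text{ if $w_k$ is chosen},\qquad u_{k-1}=1-u_k/\Lambda\ \text{ if $z_k$ is chosen}.$$

So we may use $u_r$ as the parameter in place of $\lambda$. If $1\le u_r\le3r+1$, downward induction gives

$$0<u_k\le 3r+1+(r-k)<\Lambda\qquad(0\le k\le r).$$

All the chosen variables are then positive. Let $j$ be the number of chosen variables among $z_1,\dots,z_r$.

If $z_0$ is chosen, then $w_0=0$ and $v$ vanishes at $u_r=1$. Its slope in $\lambda$ is $\pm\Lambda^j\ne0$.

Suppose $w_0$ is chosen and $j\ge1$. If $z_k$ is chosen, with $k\ge1$, then $u_{k-1}<1$. Each further downward step adds at most 1, so $0<u_0<r$. Thus $v=u_r-1-3u_0$ is negative at $u_r=1$ and positive at $u_r=3r+1$, and it vanishes in between. Its slope in $\lambda$ is $\pm\Lambda^j-3\ne0$.

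So for $2^{r+1}-1$ of the choices, $v$ has a simple zero at which the chosen variables are positive. Complete such a choice by $w_{r+1}$ or by $z_{r+1}$. The output is then $\pm v(\lambda)-\alpha+\alpha^2\lambda$. For small $\alpha$ it is not constant, and its zero lies within $O(\alpha)$ of the zero of $v$. At that point the last basic variable equals $\alpha-\alpha^2\lambda>0$. Both completions are therefore crossing.

(ii) The middle equations of (3) give $u_k=u_{k-1}-1+(\Lambda+1)z_k$, and the first gives $u_0=2w_0-\lambda$. Hence (3) is equivalent to

$$\begin{aligned}w_0&=(\Lambda+1)(z_1+\dots+z_r)-\lambda-r-1-w_{r+1}+z_{r+1},\\ z_0&=w_0-\lambda,\\ w_k&=2w_0-\lambda-k+(\Lambda+1)(z_1+\dots+z_{k-1})+z_k\qquad(1\le k\le r).\end{aligned}$$

The assertion can be read from these equations.

(iii) Substitute the homogeneous form of the same equations into $hX$, and let $d_k$ be the coefficient of $z_k$. It is positive by (ii), since $h$ is positive. ∎

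From now on $\delta$, $\alpha$ and $d$ are fixed as in Lemma 5, and $G$ is the module of Lemma 4 for this $d$.

**Lemma 6.** *Let $r\ge4$ be even and $K\ge1$. For suitable $H$, $\eta$ and $\varepsilon$, the block $F_{r,K}$ has at least*

$$K\,(2^{r/2}-1)\,(2^{r+2}-2)^{K-1}$$

*crossing basic vectors.*

**Proof.** Choose an index $\tau\in\{1,\dots,K\}$ and a crossing basic vector $D$ of $G$, regarded as a subset of $\{1,\dots,r\}$. For each $t\ne\tau$, choose a complementary crossing basic vector $B_t$ of $S_r$. Let $\mathcal B$ consist of

- the variables of $B_t$ in copy $t$, for each $t\ne\tau$, and
- the variables of $J\cup\{z_k:k\in D\}$ in copy $\tau$.

Then $\mathcal B$ has $K(r+2)+r/2$ members. Different choices give different sets, since $\tau$ is the only copy in which both $w_0$ and $z_0$ are taken. It suffices to show that every such $\mathcal B$ is crossing. There are finitely many, so we may treat them one at a time when taking $\eta$, and then $\varepsilon$, small.

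Choose $R\ge1+1/\alpha$ and $H$ so that (∗) holds for $S_r$ and $G$. Take $H$ so large that, in addition, $|H(\alpha^2\lambda-\alpha)|\le R$ implies $|\lambda|\le R$.

*The limit problem.* Use the $X_t$ as variables, and multiply the local constraints of copy $t$ by $\varepsilon^t$. Positive scalings do not affect strict optimality. The objective (5) and the shared constraints (6) are now free of $\varepsilon$. If $g(x)=ax+a_0$, then (7) gives

$$\varepsilon\lambda_1=\varepsilon H\,o\zeta,\qquad\varepsilon^t\lambda_t=\varepsilon H\,aX_{t-1}+\varepsilon^tHa_0\quad(t\ge2).$$

So the coefficients of the local constraints are polynomials in $\varepsilon$, and at $\varepsilon=0$ these constraints become $A_SX_t=0$. We call the problem with $\varepsilon=0$ the limit problem.

Put $\sigma=(\lambda-\tau)/\eta$. The shared constraints are equivalent to

$$Q\zeta=0,\qquad\sum_thX_t=1,\qquad\ell\zeta+\eta^{-1}\sum_t(t-\tau)hX_t=\sigma.\tag{9}$$

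In the limit problem, set the variables outside $\mathcal B$ to zero. Then $X_t=0$ for $t\ne\tau$, so $\zeta=ZX_\tau$. By Lemma 5(iii), $hX_\tau=d\zeta$. Thus (9) reduces to the equations of $G$, with $\zeta$ supported on $D$. Their unique solution is the basic solution $\zeta^D(\sigma)$, and by Lemma 5(ii) it determines the rest of $X_\tau$. Hence $\mathcal B$ is a basic vector of the limit problem.

*Relative costs.* By (5) and (6),

$$\theta-2\tau\lambda+\tau^2=\sum_t\big((t-\tau)^2hX_t+2\eta(t-\tau)\ell ZX_t+\eta\,eX_t\big)+\eta^2\gamma\zeta .$$

Write $\gamma=\pi_0Q+\pi_1d+\pi_2\ell+\bar\gamma$, where $\bar\gamma$ is the vector of relative costs of $D$ in $G$. By (9),

$$\gamma\zeta=\pi_1\Big(1-\sum_t(h-dZ)X_t\Big)+\pi_2\Big(\sigma-\eta^{-1}\sum_t(t-\tau)hX_t\Big)+\sum_t\bar\gamma ZX_t .$$

Consequently $\theta$ is a function of $\lambda$ plus $\sum_t\theta_t$, where

$$\theta_t=(t-\tau)^2hX_t+\eta\big(2(t-\tau)\ell Z+e-\pi_2(t-\tau)h\big)X_t+\eta^2\big(\bar\gamma Z-\pi_1(h-dZ)\big)X_t .$$

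Consider the limit problem. For $t\ne\tau$, the equations $A_SX_t=0$ express $\theta_t$ in the nonbasic variables of copy $t$. The coefficients are $(t-\tau)^2$ times the relative costs of $B_t$, plus $O(\eta)$. For $t=\tau$ we have

$$\theta_\tau=\eta\,eX_\tau-\eta^2\pi_1(h-dZ)X_\tau+\eta^2\bar\gamma ZX_\tau .$$

By Lemma 5(iii), and since $\bar\gamma$ vanishes on $D$, this too is a function of nonbasic variables only. The coefficients of $w_{r+1}$ and $z_{r+1}$ are $\eta+O(\eta^2)$. The coefficient of $z_k$, for $1\le k\le r$ and $k\notin D$, is $\eta^2\bar\gamma_k>0$.

Fix $\eta$ so small that all these coefficients are positive. By continuity, for all small $\varepsilon>0$, the set $\mathcal B$ is a basic vector of the block with positive relative cost coefficients. Its basic solution in the variables $X_t$ is an affine function of $\sigma$, whose coefficients tend to those of the limit problem as $\varepsilon\to0$.

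*The zero of the output.* In this basic solution, $\lambda_1=H\,o\zeta$ tends coefficientwise to $H\,o\zeta^D(\sigma)$. So it is not constant when $\varepsilon$ is small. Further,

$$\lambda_{t+1}=Hg\big(x^{B_t}(\lambda_t)\big)\quad(t\ne\tau),\qquad\lambda_{\tau+1}=H(\alpha^2\lambda_\tau-\alpha).$$

The last equation holds because, in copy $\tau$, we have $w_{r+1}=z_{r+1}=0$ and $w_0-z_0=\lambda_\tau$. All these maps are nonconstant and independent of $\varepsilon$. Hence the output $\lambda_{K+1}/H$ is not constant.

At its zero, $\lambda_{K+1}=0$. Working backwards, we obtain values $\lambda_K,\dots,\lambda_1$ in $[-R,R]$ that do not depend on $\varepsilon$. By (∗), the basic variables of every copy $t\ne\tau$ are positive.

As $\varepsilon\to0$, the corresponding value of $\sigma$ tends to the solution $\sigma_0$ of $H\,o\zeta^D(\sigma_0)=\lambda_1$. By (∗), $\zeta^D(\sigma_0)$ is positive on $D$. So in the limit of $X_\tau$, the variables $z_k$ with $k\in D$ are positive. By Lemma 5(ii), so are the variables of $J$. Thus all basic variables of copy $\tau$ are positive for small $\varepsilon$, and $\mathcal B$ is crossing. ∎

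## 4. A numerical example

Take the switch with $r=2$, so that $\Lambda=10$. Table 1 follows the function $v=u_2-1-3w_0$ along the parameter line.

**Table 1.** The function $v$ for the switch $S_2$.

| Basic variables | Interval of $\lambda$ | $v(\lambda)$ | Zero in the interval |
|---|---|---|---|
| $z_0,w_1,w_2$ | $(-\infty,-2]$ | $-\lambda-3$ | $-3$ |
| $z_0,w_1,z_2$ | $[-2,-1]$ | $10\lambda+19$ | $-19/10$ |
| $z_0,z_1,z_2$ | $[-1,-0.9]$ | $-100\lambda-91$ | $-91/100$ |
| $z_0,z_1,w_2$ | $[-0.9,0]$ | $10\lambda+8$ | $-4/5$ |
| $w_0,z_1,w_2$ | $[0,0.9]$ | $8-13\lambda$ | $8/13$ |
| $w_0,z_1,z_2$ | $[0.9,1]$ | $97\lambda-91$ | $91/97$ |
| $w_0,w_1,z_2$ | $[1,2]$ | $19-13\lambda$ | $19/13$ |
| $w_0,w_1,w_2$ | $[2,\infty)$ | $-2\lambda-3$ | none |

The term $-3w_0$ removes the last zero. Each of the other seven gives two crossing basic vectors, for a total of 14 instead of 16. In exchange, $A_SX=0$ has the two nonnegative solutions

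$$(w_0,z_0,w_1,z_1,w_2,z_2)=(11,11,23,1,33,0)\quad\text{and}\quad(11,11,22,0,23,1),$$

with $w_3=z_3=0$. Moving along either one changes neither the parameter nor the output. For $r=8$ there are eight such directions, and the block uses them as the variables of $G$.

## 5. The main result

**Theorem.** *For every $n\ge1$, the $n$th problem in our class has $n$ constraints and $2n$ variables, and the following hold with $N_n=5^{\lfloor n/5120\rfloor}2^n$.*

(i) *There are at least $N_n$ basic vectors, each of which is primal and dual nondegenerate and optimal on an open interval of values of $\lambda$.*

(ii) *The slopes of $f$ on these intervals are all different, so*

$$\phi(A,b,b^*,c)\ \ge\ N_n\ >\ \tfrac15\,(2.0006)^n .$$

(iii) *After scaling, the entries of $A$, $b$ and $b^*$ are integers bounded by an absolute constant, and the entries of $c$ are integers with $O(n)$ binary digits.*

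**Proof.** By Lemma 6 with $r=8$ and $K=256$, the number of crossing basic vectors of $F$ is at least

$$15\cdot256\cdot1022^{255}=\frac{15}{4}\Big(\frac{511}{512}\Big)^{255}2^{2560}.$$

Since $(511/512)^{255}>\exp(-255/511)>3/5$, this exceeds $\frac94\,2^{2560}$. By Lemma 3, the same bound holds for $F'$.

Take $H$ and $\rho$ from Lemma 2 for the family $\{F,F',M_0\}$. With $q=\lfloor n/5120\rfloor$, the number of crossing basic vectors of the $n$th problem is at least

$$\Big(\frac94\,2^{2560}\Big)^{2q}2^{\,n-5120q}=\Big(\frac{81}{16}\Big)^q2^n\ \ge\ N_n .$$

Each is strictly optimal on an open interval, which proves (i). Lemma 1 and the inequality $2\cdot5^{1/5120}>2.0006$ give (ii).

The three modules and the constants $H,\rho$ do not depend on $n$. So the coefficients of the constraints in (2) come from a fixed finite set of rational numbers. Each cost coefficient is a member of another such set multiplied by $\rho^{\,i}$, with $i\le n$. Clearing denominators gives (iii). ∎

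**Corollary 1.** *On the $n$th problem, the parametric right-hand side simplex algorithm needs at least $N_n-1$ pivot steps to cover all values of $\lambda$. The dual problem is a parametric cost linear program, with $n$ variables and $2n$ inequalities, in which at least $N_n$ different vertices are optimal as $\lambda$ varies.*

**Proof.** A basic vector determines a single slope of $f$, so the algorithm must visit at least $N_n$ of them. The dual problem maximizes $\pi(b+\lambda b^*)$ subject to $\pi A\le c$. The basic vectors in (i) give optimal vertices $\pi$ with different values of $\pi b^*$. ∎

**Corollary 2.** *For every $n\ge1$ there is a polytope in $\mathbb R^{n+1}$, with at most $2n+1$ facets, that has a shadow with at least $N_n$ vertices. In particular, for infinitely many $N$, some convex $N$-gon is a projection of a polytope with at most $1.9991\log_2N+6$ facets.*

**Proof.** The solutions $(x,\lambda)$ of the equations of the $n$th problem form an affine space of dimension $n+1$. Impose $x\ge0$ and $\sum_jx_j\le L$. Since $b^*\ne0$, this defines a polytope. For large $L$, its image under $(x,\lambda)\mapsto(\lambda,cx)$ has on its lower boundary a segment of each of the $N_n$ slopes in (ii). The image is therefore a polygon with $N\ge N_n$ vertices.

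We have $\log_2N\ge n\big(1+\tfrac{\log_25}{5120}\big)-\log_25$. It follows that $2n+1\le1.9991\log_2N+6$. ∎

**Note.** By (∗), the zeros $\lambda_B$ of the basic vectors counted in the proof lie in an interval $[-R,R]$ that does not depend on $n$. After a fixed affine change of parameter, the theorem therefore also holds when $\lambda$ is restricted to $[0,1]$.

We do not assert that the polygons of Corollary 2 are regular, so the corollary does not settle the conjecture in [10]. For $n<5120$ the theorem gives only Murty's count of $2^n$. The base $2.0006$ is not claimed to be sharp, and the exact growth rate for problems of order $n\times2n$ remains open between $2.0006$ and $2.6$.
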